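# Modeling Directed Cycles with the Fewest Coded Box Dimensions via Signed Area

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-vertex binary code box embeddings (VBC-Box) model directed cycles by attaching a code in $[0,1]$ to each vertex in some of the dimensions. We ask how many dimensions must carry a code when the total dimension and the threshold may depend on the graph. We prove that $r$ coded dimensions suffice if and only if the vertices can be placed in $\mathbb R^{2r}$ so that every directed cycle of one-way edges has positive signed area. We then show that **one coded dimension suffices for every planar directed graph**, however many cycles it has. The same holds for all graphs with no $K_5$ minor, but not for all graphs with no $K_6$ minor. If the one-way edges have degeneracy at most $k$, or a feedback vertex set of size at most $f$, the worst-case number of coded dimensions is exactly $\lfloor k/2\rfloor$ or $\lceil f/2\rceil$, respectively. Deciding whether one coded dimension suffices is NP-hard.

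## 1 Introduction

Box embeddings predict an edge $(u,v)$ when the box of $u$ covers enough of the box of $v$. They can represent every DAG [5], but not a chordless directed cycle [13]. To remove this obstruction, Zhang, Boratko, Musco and McCallum [13] let each vertex weight the dimensions by a code, relaxed to lie in $[0,1]$. They represent every $n$-vertex directed graph in $O(n^2)$ dimensions, all of them coded, and give a smaller bound for nearly acyclic graphs.

In their experiments only $d_{\rm bin}$ of the $d$ dimensions carry a code, and $d_{\rm bin}$ is chosen by hyperparameter search. This parameter interpolates between ordinary boxes and a universal model. What property of the graph does it measure?

One might expect it to grow with the number of edges or vertices that must be removed to break all cycles. In fact it can stay at one while both are linear in $n$. Call an edge *one-way* if its reverse is absent, and let $\kappa(G)$ be the least number of coded dimensions that represent $G$. Our results allow fractional codes and a graph-dependent threshold, as does Theorem 8 of [13], and they hold at all positive temperatures.

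1. **Exact capacity (Theorem 1).** We characterize the graphs with $\kappa(G)\le r$ by signed areas. If $G$ is $k$-degenerate, the optimum is attained with only $10(k+1)$ further, uncoded dimensions.
2. **One coded dimension (Theorem 2).** If the one-way edges have no $K_5$ minor, then $\kappa(G)\le1$. Equivalently, the vertices of any oriented graph with no $K_5$ minor can be placed in the plane so that all its directed cycles have positive signed area.
3. **Sharp bounds and hardness (Theorems 3 and 4).** We find the exact maximum of $\kappa$ in terms of degeneracy and of feedback vertex number. Its maximum over $n$-vertex graphs is $\Theta(n)$, and testing $\kappa\le 1$ is NP-hard.

## 2 Background

Let $G=(V,\mathcal E)$ be a loopless directed graph on $n$ vertices, and let $G^\to$ be the spanning subgraph of its one-way edges. This is an *oriented graph*: it has no pair of opposite edges. Neighbors, minors, planarity and degeneracy always refer to underlying simple undirected graphs. A graph is *$k$-degenerate* if it has a vertex order in which each vertex has at most $k$ earlier neighbors. Such a graph has a proper coloring with $k+1$ colors.

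### 2.1 Boxes and Codes

Put $\mathrm{LSE}_t(a,b)=t\log(e^{a/t}+e^{b/t})$. For $x=(x^-,x^+)$, $y=(y^-,y^+)$ and temperatures $\tau,\nu>0$, the hard and Gumbel scores [6, 13] are

$$F_{\rm Box}(x,y)=\frac{\max(\min(x^+,y^+)-\max(x^-,y^-),\,0)}{y^+-y^-},$$

$$F_{\text{G-Box}}(x,y)=\frac{\mathrm{LSE}_\nu\big(-\mathrm{LSE}_\tau(-x^+,-y^+)-\mathrm{LSE}_\tau(x^-,y^-),\,0\big)}{\mathrm{LSE}_\nu(y^+-y^-,\,0)}.$$

We use the hard score only for intervals of positive length.

A VBC-Box embedding gives each vertex $v$ a pair $\phi(v)_i\in\mathbb R^2$ and a code $b_i(v)\in[0,1]$ in each dimension $i$. Its energy is

$$E(u,v)=-\sum_{i=1}^d b_i(u)b_i(v)\log F_{\text{G-Box}}(\phi(u)_i,\phi(v)_i).$$

When all codes are positive, substituting $F_{\rm Box}$ defines the *hard energy*, which takes values in $[0,\infty]$. An embedding *represents* $G$ if there is a $T>0$ such that, for all $u\ne v$,

$$E(u,v)<T\iff(u,v)\in\mathcal E.$$

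Dimension $i$ is *plain* if $b_i\equiv1$, and *coded* otherwise. G-Box is the case in which all dimensions are plain. Fix $\tau,\nu>0$, and define $\kappa(G)$ as the least number of coded dimensions in a representation of $G$. Theorem 1 will show that the choice of temperatures does not matter.

### 2.2 Ratings and Signed Area

For $z=(\xi,\eta)$ and $z'=(\xi',\eta')$ in $\mathbb R^r\times\mathbb R^r$, let

$$\omega(z,z')=\langle\xi,\eta'\rangle-\langle\eta,\xi'\rangle.$$

A *rating of order $r$* assigns to each vertex a number $p(v)$ and a point $z_v\in\mathbb R^{2r}$. Its *advantage function* is

$$A(u,v)=p(u)-p(v)+\omega(z_u,z_v)=-A(v,u).$$

This is the multidimensional Elo model of Balduzzi et al. [3]. A rating *fits* an oriented graph if $A(u,v)>0$ on every edge $(u,v)$.

The *signed area* of a directed cycle $C$ is $\frac12\sum_{(u,v)\in C}\omega(z_u,z_v)$. For $r=1$ this is the shoelace formula for a polygon, which may cross itself. In general it is the sum of the signed areas of $r$ planar projections.

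## 3 Representational Capacity with $r$ Coded Dimensions

This section characterizes $\kappa$. The argument has three parts:

1. The asymmetry $E(v,u)-E(u,v)$ is an advantage function whose order is the number of coded dimensions.
2. Plain dimensions can supply any symmetric energy and any $p$, up to scaling and a constant.
3. Coded dimensions can supply any $\omega(z_u,z_v)$.

**Proposition 1.** *In an embedding with $r$ coded dimensions, $E(v,u)-E(u,v)$ is the advantage function of a rating of order $r$.*

*Proof.* The numerator of $F_{\text{G-Box}}$ is positive and symmetric in $x,y$. Write $\ell_i(v)=\log\mathrm{LSE}_\nu(\phi(v)_i^+-\phi(v)_i^-,0)$. Then

$$E(v,u)-E(u,v)=\sum_i b_i(u)b_i(v)\big(\ell_i(u)-\ell_i(v)\big).$$

Let $p(v)$ be the sum of $\ell_i(v)$ over the plain dimensions. For each coded dimension set

$$\xi_i(v)=b_i(v)\ell_i(v),\qquad \eta_i(v)=b_i(v).\tag{1}$$

The sum above then equals $p(u)-p(v)+\omega(z_u,z_v)$. ∎

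**Lemma 1.** *Let $D$ be an oriented graph with points $z_v\in\mathbb R^{2r}$. There is a $p$ such that $(p,z)$ fits $D$ if and only if every directed cycle of $D$ has positive signed area.*

*Proof.* Summing $A$ around a cycle cancels $p$, which gives necessity.

Conversely, choose $\delta>0$ so small that the edge weights $\omega(z_u,z_v)-\delta$ have no negative cycle. Let $p(v)$ be the least weight of a directed walk ending at $v$, allowing the empty walk. Each edge $(u,v)$ satisfies $p(v)\le p(u)+\omega(z_u,z_v)-\delta$, so $A(u,v)\ge\delta$. ∎

For the second part we adapt the polynomial method used for sign rank in [1, 7].

**Lemma 2.** *Let $H$ be a $k$-degenerate graph on $V$, and let $\mu$ be a symmetric real function on pairs of distinct vertices. There are $R\in\mathbb R$ and vectors $\alpha_v,\beta_v\in\mathbb R^{4k+4}$ such that*

$$\|\beta_u-\alpha_v\|^2\ge R+\mu(u,v)\qquad(u\ne v),$$

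*with equality whenever $u$ and $v$ are adjacent in $H$.*

*Proof.* Identify $V$ with $\{1,\dots,n\}$ in a degeneracy order. We choose polynomials $Q_v$ of degree at most $2k$ in this order.

Let $N_v$ be the set of earlier neighbors of $v$. By interpolation, there is a polynomial $L_v$ of degree at most $k$ with $L_v(u)=\mu(u,v)-Q_u(v)$ for $u\in N_v$. Put

$$Q_v(X)=L_v(X)+\Lambda_v\prod_{u\in N_v}(X-u)^2.$$

For large $\Lambda_v$, we have $Q_u(v)+Q_v(u)\ge\mu(u,v)$ for every $u<v$, with equality on $N_v$.

Let $q_v\in\mathbb R^{2k+1}$ be the coefficient vector of $Q_v$, and let $m_v=(1,v,\dots,v^{2k})$. For large $R$, define

$$\beta_v=(q_v,\ m_v,\ *,\ 0),\qquad \alpha_v=(-m_v/2,\ -q_v/2,\ 0,\ *),$$

choosing each starred entry so that the vector has squared norm $R/2$. Then $\|\beta_u-\alpha_v\|^2=R+Q_u(v)+Q_v(u)$. ∎

**Proposition 2.** *Fix a $k$-degenerate graph $H$ on $V$, a symmetric real function $s$, and $p:V\to\mathbb R$. For all small $\varepsilon>0$ there are boxes in $10(k+1)$ plain dimensions whose hard energy on adjacent pairs is*

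$$T_\varepsilon+\varepsilon^2\big(s(u,v)+p(v)\big)+O(\varepsilon^4),\qquad T_\varepsilon=\log n+8\log(1/\varepsilon).\tag{2}$$

*On all other pairs of distinct vertices, (2) is a lower bound. The implied constants are independent of $\varepsilon$.*

*Proof.* Let $V=\{1,\dots,n\}$ and $q=k+1$, and take a proper coloring $c:V\to\{1,\dots,q\}$. Hard energy is additive over dimensions. On any group of plain dimensions, it is the log volume of the box of $v$ minus the log volume of the intersection. We use three groups.

*First group ($q$ dimensions).* In dimension $i$, give $v$ the interval $[v-1,v]$ if $c(v)=i$, and $[0,n]$ otherwise. Distinct vertices of the same color get infinite energy, which is allowed because they are not adjacent. Vertices of different colors get energy $\log n$. From now on assume $c(u)\ne c(v)$.

*Second group ($8q$ dimensions).* Put $\lambda_{ij}=q-|i-j|\ge1$, and apply Lemma 2 to $\mu(u,v)=\lambda_{c(u)c(v)}^2s(u,v)$. For each $l\in\{1,\dots,4q\}$ and $\chi\in\{-1,1\}$, create a dimension in which $v$ has the interval

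$$\big[\,c(v)+\chi\varepsilon\alpha_{v,l},\ \ c(v)+q+\chi\varepsilon\beta_{v,l}\,\big].$$

Suppose $c(u)=i<j=c(v)$. For small $\varepsilon$, the overlap in this dimension is $\lambda_{ij}+\chi\varepsilon(\beta_{u,l}-\alpha_{v,l})$. The negative log volume of the intersection in this group is therefore

$$-\sum_l\log\big(\lambda_{ij}^2-\varepsilon^2(\beta_{u,l}-\alpha_{v,l})^2\big)
=-8q\log\lambda_{ij}+\frac{\varepsilon^2\|\beta_u-\alpha_v\|^2}{\lambda_{ij}^2}+O(\varepsilon^4).$$

Let $h(v)$ be the log volume of the box of $v$ in this group, and put

$$g_{ij}=g_{ji}=-8q\log\lambda_{ij}+\varepsilon^2R/\lambda_{ij}^2.$$

Intersection volume and $s$ are symmetric. Hence, whichever vertex has the smaller color, this group contributes at least

$$h(v)+g_{c(u)c(v)}+\varepsilon^2s(u,v)+O(\varepsilon^4),\tag{3}$$

with equality on adjacent pairs. Both $h$ and $g$ stay bounded as $\varepsilon\to0$.

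*Third group ($q$ dimensions).* Put $\delta_{ij}=\varepsilon^4e^{g_{ij}/2}=O(\varepsilon^4)$. In dimension $i$, give $v$ the interval

$$\big[-e^{\varepsilon^2p(v)-h(v)},\,0\big]\ \text{ if }c(v)=i,\qquad
[-\delta_{ij},\,1-\delta_{ij}]\ \text{ if }c(v)=j\ne i.$$

The box of $v$ has log volume $\varepsilon^2p(v)-h(v)$ in this group. For small $\varepsilon$, vertices of colors $i\ne j$ overlap in length $\delta_{ij}$ in each of dimensions $i$ and $j$. In every other dimension their overlap is $1-O(\varepsilon^4)$. This group therefore contributes

$$\varepsilon^2p(v)-h(v)-g_{c(u)c(v)}+8\log(1/\varepsilon)+O(\varepsilon^4).\tag{4}$$

Adding $\log n$, (3) and (4) gives (2). ∎

**Proposition 3.** *Let $W$ be a real function on ordered pairs of distinct vertices. Suppose $W(v,u)-W(u,v)$ is the advantage function of a rating of order $r$. Let $H$ be a $k$-degenerate graph on $V$, and let $\gamma>0$. Then there are $a,T>0$ and an embedding in dimension $r+10(k+1)$, with at most $r$ coded dimensions, such that*

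$$a(E(u,v)-T)>W(u,v)-\gamma\quad\text{for all }u\ne v,$$

$$a(E(u,v)-T)<W(u,v)+\gamma\quad\text{for }u,v\text{ adjacent in }H.$$

*Proof.* Two operations preserve an advantage function. One translates all points by a vector $t$ and subtracts $\omega(z_v,t)$ from $p(v)$. The other replaces $(\xi,\eta)$ by $(K\xi,\eta/K)$ for some $K>0$. Using them, we may assume that $0<\eta_i(v)\le1$ for all $i$ and $v$.

Put $\ell_i(v)=\xi_i(v)/\eta_i(v)$. In dimension $i\le r$, give $v$ the code $\eta_i(v)$ and the interval $[0,e^{\varepsilon^2\ell_i(v)}]$. These dimensions have hard energy $\varepsilon^2C(u,v)$, where

$$C(u,v)=\sum_{i=1}^r\eta_i(u)\eta_i(v)\max(\ell_i(v)-\ell_i(u),0).$$

Since $C(v,u)-C(u,v)=\omega(z_u,z_v)$, the function

$$s(u,v)=W(u,v)-C(u,v)-p(v)$$

is symmetric. Append the dimensions given by Proposition 2 for $s$ and $p$. The total hard energy is at least $T_\varepsilon+\varepsilon^2W(u,v)+O(\varepsilon^4)$, with equality on adjacent pairs. For small $\varepsilon$ it satisfies both required inequalities, with $a=\varepsilon^{-2}$ and $T=T_\varepsilon$. Fix such an $\varepsilon$.

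We pass to Gumbel scores by rescaling, as in Appendix B of [13]. Multiply all endpoints by $N$. Since $|\mathrm{LSE}_t-\max|\le t\log2$ on pairs of reals,

$$F_{\text{G-Box}}(Nx,Ny)\longrightarrow F_{\rm Box}(x,y)\qquad(N\to\infty).$$

All codes are positive, so $E$ converges to the hard energy, including where that is infinite. The finitely many strict inequalities therefore hold for large $N$. ∎

Combining these statements gives the characterization.

**Theorem 1.** *For every directed graph $G$, integer $r\ge0$ and temperatures $\tau,\nu>0$, the following are equivalent.*

- *(a) $\kappa(G)\le r$.*
- *(b) Some rating of order $r$ fits $G^\to$.*
- *(c) The vertices can be placed in $\mathbb R^{2r}$ so that every directed cycle of $G^\to$ has positive signed area.*

*If these hold and $G$ is $k$-degenerate, then $G$ has a representation with at most $r$ coded dimensions and total dimension $r+10(k+1)$.*

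*Proof.* Lemma 1 shows that (b) and (c) are equivalent. In a representation, each one-way edge satisfies $E(u,v)<T\le E(v,u)$. Thus Proposition 1 shows that (a) implies (b), after padding the rating with zero coordinates if necessary.

Assume (b), and choose $M>\max|A|$. Let $\theta(u,v)$ be $-M$, $0$ or $M$ according as $G$ has two, one or no edges between $u$ and $v$. Put $W=\theta-A/2$. Then $W(v,u)-W(u,v)=A(u,v)$. Moreover, $W$ is negative on edges and positive on non-edges. Apply Proposition 3 to the underlying graph of $G$, with $\gamma<\min_{u\ne v}|W(u,v)|$. The resulting embedding represents $G$. ∎

**Remark 1.** The case $r=0$ says that G-Box represents $G$ exactly when $G^\to$ is acyclic. This contains the representability of DAGs [5] and of a chordless cycle with one reverse edge added [13], as well as the impossibility for chordless cycles [13]. For every $r$, edges present in both directions are irrelevant to $\kappa$.

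The same propositions determine what each additional coded dimension gains when fitting real-valued targets.

**Corollary 1.** *Let $W$ be a real $n\times n$ matrix with zero diagonal, and put $J=I-\mathbf1\mathbf1^\top/n$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\frac12J(W-W^\top)J$. Then*

$$\inf\sum_{u\ne v}\big(a(E(u,v)-T)-W(u,v)\big)^2=\sum_{i>2r}\sigma_i^2,$$

*where the infimum is over $a,T>0$ and embeddings of any dimension with at most $r$ coded dimensions.*

*Proof.* The map $\Pi(X)=\frac12J(X-X^\top)J$ is an orthogonal projection for the Frobenius inner product. Let $X$ have zero diagonal and off-diagonal entries $a(E(u,v)-T)$. Proposition 1 and $J\mathbf1=0$ give $\operatorname{rank}\Pi(X)\le2r$. The lower bound follows from $\|X-W\|_F\ge\|\Pi(X)-\Pi(W)\|_F$ and the Eckart–Young theorem.

For the upper bound, put the skew-symmetric matrix $\Pi(W)$ in real orthogonal normal form. Obtain $B$ by keeping its $r$ largest $2\times2$ blocks, or all of them if there are fewer. The matrix $W'=W-\Pi(W)+B$ is at squared distance $\sum_{i>2r}\sigma_i^2$ from $W$.

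For any skew-symmetric $K$ we have $K-JKJ=\rho\mathbf1^\top-\mathbf1\rho^\top$, where $\rho=K\mathbf1/n$. Hence $W'(v,u)-W'(u,v)$ is an advantage function of order $r$. Apply Proposition 3 to $W'$ and the complete graph, and let $\gamma\to0$. ∎

## 4 Representing Planar Graphs with One Coded Dimension

A rating of order one has three parameters per vertex. Choosing all three when a vertex is inserted controls three edges, but a planar graph can have minimum degree five. We therefore choose the parameters at different times. The point $z_v$ is chosen when $v$ is inserted, and $p(v)$ is held at zero until the last neighbor of $v$ arrives.

Given a vertex order, call an earlier neighbor $w$ of $v$ *open at $v$* if $w$ has a neighbor later than $v$. Otherwise say that $v$ *closes* $w$. The next lemma puts no limit on how many neighbors a vertex closes.

**Lemma 3.** *Let $r\ge1$. Suppose a graph $H$ has a vertex order in which at most $2r$ neighbors are open at each vertex. Then every orientation of $H$ is fitted by a rating of order $r$.*

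*Proof.* Insert the vertices in order, maintaining three invariants:

1. $A$ is positive on every directed edge between inserted vertices.
2. Any $2r$ or fewer of the inserted points are linearly independent.
3. $p(w)=0$ whenever $w$ is inserted and has a neighbor not yet inserted.

Let $v$ be the next vertex, and set $p(v)=0$. For each earlier neighbor $w$, put $\chi_w=1$ if the edge is $(w,v)$ and $\chi_w=-1$ if it is $(v,w)$. We need $\chi_wA(w,v)>0$. By invariant 3, all these neighbors currently have $p(w)=0$.

First, reset $p(w)=\chi_w\delta$ for every $w$ that $v$ closes. Invariant 1 consists of finitely many strict inequalities, so it survives if $\delta>0$ is small enough.

Next, consider the neighbors open at $v$. Their functionals $\omega(z_w,\cdot)$ are linearly independent, by invariant 2 and the nondegeneracy of $\omega$. Thus

$$\{z\in\mathbb R^{2r}:\chi_w\omega(z_w,z)>0\text{ for every }w\text{ open at }v\}$$

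is a nonempty open cone. Choose $z_v$ in this cone, outside all subspaces spanned by fewer than $2r$ earlier points. Multiply $z_v$ by a small positive scalar so that $|\omega(z_w,z_v)|<\delta$ for every earlier $w$.

If $w$ is open at $v$, then $\chi_wA(w,v)=\chi_w\omega(z_w,z_v)>0$. If $v$ closes $w$, then $\chi_wA(w,v)=\delta+\chi_w\omega(z_w,z_v)>0$. This gives invariant 1, and the choice of $z_v$ gives invariant 2. We changed $p$ only at vertices with no neighbor later than $v$, so invariant 3 also holds. ∎

**Lemma 4.** *A connected graph $H$ with no $K_5$ minor has a vertex order in which at most two neighbors are open at each vertex.*

*Proof.* Build the order backward from an arbitrary last vertex, keeping the set $S$ of chosen vertices connected. While $S\ne V$, the set $N(S)$ of vertices outside $S$ with a neighbor in $S$ is nonempty.

The induced graph $H[N(S)]$ has no $K_4$ minor, since adding $S$ as a branch set would give a $K_5$ minor of $H$. Every graph of minimum degree at least three has a $K_4$ minor [9]. Hence some $v\in N(S)$ has at most two neighbors in $N(S)$.

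Place $v$ immediately before the vertices of $S$. The neighbors open at $v$ are exactly its neighbors in $N(S)$, and $S\cup\{v\}$ is connected. ∎

**Theorem 2.** *If $G^\to$ has no $K_5$ minor, then $\kappa(G)\le1$, with equality exactly when $G^\to$ has a directed cycle. Every planar directed graph has a VBC-Box representation in dimension $61$ with at most one coded dimension.*

*Proof.* Lemmas 3 and 4 give a rating of order one on each component of $G^\to$. Together these fit $G^\to$. Apply Theorem 1 and Remark 1. Planar graphs have no $K_5$ minor and are $5$-degenerate, which gives total dimension $1+10\cdot6$. ∎

## 5 Bounds on the Number of Coded Dimensions

We now determine the worst case for two other graph parameters, and show that Theorem 2 cannot exclude a larger clique instead. By Theorem 1, it is enough to work with ratings of oriented graphs.

**Lemma 5.** *If an oriented graph $D$ is $(2r+1)$-degenerate, then $\kappa(D)\le r$.*

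*Proof.* For $r=0$ the graph is a forest. For $r\ge1$, insert vertices in a degeneracy order, keeping any $2r+1$ or fewer of the points affinely independent.

For the earlier neighbors $w$ of a new vertex $v$, the affine functions $(p(v),z_v)\mapsto A(w,v)$ have independent linear parts. They therefore take the prescribed signs on a nonempty open set. Choose $(p(v),z_v)$ in this set, with $z_v$ outside the affine hull of every set of at most $2r$ earlier points. ∎

**Lemma 6.** *If $D'$ is obtained from an oriented graph $D$ by deleting at most two vertices, then $\kappa(D)\le\kappa(D')+1$.*

*Proof.* Let $u,v$ be the deleted vertices, omitting $v$ below if there is only one. Extend a rating fitting $D'$ to $u$ and $v$ by zeros. Append the following two coordinates to the points:

$$(M^2,0)\text{ at }u,\qquad(0,\pm M^2)\text{ at }v,\qquad(\pm M^{-1},\pm M^{-1})\text{ at each other vertex }w.$$

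This adds $\pm M^4$ to $A(u,v)$, and $\pm M$ to each of $A(u,w)$ and $A(v,w)$. All these signs can be prescribed independently. Every other pair changes by at most $2M^{-2}$. With suitable signs and large $M$, the new rating fits $D$. ∎

For lower bounds, define an orientation $S_m$ of $K_{m,2^m}$. It has a set $U$ of $m$ vertices, and one vertex $w_X$ for each $X\subseteq U$. Edges go from $X$ to $w_X$ and from $w_X$ to $U\setminus X$.

**Lemma 7.** *$\kappa(S_m)\ge\lfloor m/2\rfloor$.*

*Proof.* Suppose a rating of order $r$ fits $S_m$ and $m\ge2r+2$. There is a nonzero $\lambda\in\mathbb R^U$ with $\sum_u\lambda_u=0$ and $\sum_u\lambda_uz_u=0$. Then

$$\sum_{u\in U}\lambda_uA(u,w_X)=\sum_{u\in U}\lambda_up(u)$$

does not depend on $X$. But the left side is positive for $X=\{u:\lambda_u>0\}$ and negative for $X=\{u:\lambda_u<0\}$, a contradiction. ∎

**Theorem 3.**

- *(a) The maximum of $\kappa(G)$ over graphs for which $G^\to$ is $k$-degenerate is $\lfloor k/2\rfloor$.*
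- *(b) The maximum of $\kappa(G)$ over graphs for which $G^\to$ can be made acyclic by deleting at most $f$ vertices is $\lceil f/2\rceil$.*
- *(c) There is an oriented graph with no $K_6$ minor and $\kappa=2$.*

*Proof.* For (a), Lemma 5 gives the upper bound. The $k$-degenerate graph $S_k$ attains it by Lemma 7.

For (b), apply Lemma 6 repeatedly, starting from an acyclic graph. The graph $S_{f+1}$ attains the bound, since deleting $f$ vertices of $U$ leaves a star.

For (c), take $S_4$, which has $\kappa=2$ by Lemmas 5 and 7. The vertices outside $U$ are pairwise nonadjacent, so at most one branch set of a clique minor avoids $U$. Such a minor has at most five vertices. ∎

Finally, we relate $\kappa$ to sign rank. The *sign rank* of a $\pm1$ matrix is the least rank of a real matrix with those entrywise signs.

**Theorem 4.** *From an $m\times m'$ sign matrix $M$ one can construct, in polynomial time, an oriented bipartite graph $D_M$ on $m+2m'+1$ vertices with*

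$$\kappa(D_M)=\big\lfloor\operatorname{signrank}(M)/2\big\rfloor.$$

*Consequently, deciding whether $\kappa(G)\le1$ is NP-hard, and the maximum of $\kappa$ over $n$-vertex graphs is $\Theta(n)$.*

*Proof.* Negate columns so that the first row of $M$ is positive. This preserves sign rank. Take a vertex $u_i$ for each row, two vertices $w_j^+,w_j^-$ for each column, and one vertex $o$. Direct edges from $u_i$ to both $w_j^\pm$ if $M_{ij}=1$, and in the opposite direction otherwise. Add the edges $(o,w_j^+)$ and $(w_j^-,o)$.

Suppose a rating of order $r$ fits $D_M$. For each $j$, choose $\theta_j\in(0,1)$ with

$$\theta_jA(o,w_j^+)+(1-\theta_j)A(o,w_j^-)=0.\tag{5}$$

The matrix $B_{ij}=\theta_jA(u_i,w_j^+)+(1-\theta_j)A(u_i,w_j^-)$ has sign pattern $M$. Subtracting (5) gives

$$B_{ij}=p(u_i)-p(o)+\omega\big(z_{u_i}-z_o,\ \theta_jz_{w_j^+}+(1-\theta_j)z_{w_j^-}\big),$$

so $\operatorname{rank}B\le2r+1$.

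Conversely, let $B$ have sign pattern $M$ and rank at most $2r+1$. Rescale its columns by positive numbers so that its first row is all ones. That row and $2r$ further vectors span the row space. Hence we can write

$$B_{ij}=p(u_i)+\omega(z_{u_i},\zeta_j),\qquad z_{u_i},\zeta_j\in\mathbb R^{2r}.$$

Put $p(o)=0$, $z_o=0$, $z_{w_j^\pm}=\zeta_j$ and $p(w_j^\pm)=\mp\delta$. For $0<\delta<\min|B_{ij}|$, this rating fits $D_M$. The formula for $\kappa(D_M)$ follows.

Deciding whether a sign matrix has sign rank at most three is NP-hard [4, Theorem 1.2], which gives the hardness claim. Some $m\times m$ sign matrices have sign rank at least $m/32$ [1]. After padding with isolated vertices, these give the lower bound $\Omega(n)$. Theorem 3(a) gives the upper bound $\lfloor(n-1)/2\rfloor$. ∎

## 6 Case Study

A seven-vertex example shows that Theorem 2 needs fractional codes. Start with the directed triangle $1\to2\to3\to1$, and add the directed triangles

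$$4\to5\to1\to4,\qquad4\to5\to2\to4,\qquad6\to7\to2\to6,\qquad6\to7\to3\to6.$$

The underlying graph is a triangle with copies of $K_4$ glued along two of its edges. It is planar, so $\kappa=1$.

Suppose the single coded dimension used only the values $0$ and $1$. By (1), vertices with code $0$ would lie at the origin, and vertices with code $1$ on the line $\eta=1$. A triangle of nonzero area must then have exactly one vertex with code $0$.

The first two added triangles force vertices $1$ and $2$ to have the same code. The last two do the same for vertices $2$ and $3$. The triangle $1\to2\to3\to1$ then has zero area, contradicting Lemma 1. Thus relaxing the codes to $[0,1]$ strictly increases capacity at $d_{\rm bin}=1$, whatever the number of plain dimensions.

## 7 Related Work

**Capacity of box embeddings.** Boratko et al. [5] represent DAGs of maximum degree $\Delta$ in $O((\Delta+2)\log n)$ dimensions. Zhang et al. [13] introduce the model studied here. Their general construction uses one coded dimension per vertex pair. Their feedback-set construction has a term quadratic in the number of vertices incident to the removed edges. Theorem 3(b) needs one coded dimension per two removed vertices, regardless of their degrees.

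**Intransitive ratings.** The rating model, and its derivation from the Hodge and Schur decompositions, are due to Balduzzi et al. [3], building on Jiang et al. [10]. Corollary 1 transfers that analysis to boxes.

Rajkumar et al. [12] study the least rank of a skew-symmetric matrix with the signs of a tournament. They prove the bound $2\mu+2$, where $\mu$ is the least feedback vertex number obtainable by reversing a cut, and ask whether it can be improved. Lemma 6 refines their rank-two correction so that it handles two vertices at once. An advantage matrix of order $r$ has rank at most $2r+2$, and reversing a cut amounts to conjugating by a diagonal sign matrix. Theorem 3(b) therefore improves their bound to $2\lceil\mu/2\rceil+2$.

**Sparse graphs and rigidity.** Lemma 5 is a standard insertion argument, used for distance constraints by Angelini et al. [2]. For planar graphs it gives only $\kappa\le2$. The order in Lemma 4 is modeled on the canonical orders of de Fraysseix, Pach and Pollack [8].

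Nevo [11] contracts edges lying in few triangles to prove that $K_5$-minor-free graphs are independent in Kalai's three-dimensional hyperconnectivity matroid. Lemma 4 uses the same kind of contraction. In our terms, his theorem implies that the vectors of edge advantages realizable at order one form a set with nonempty interior. Theorem 2 shows that this set meets every open orthant.

## 8 Conclusion

The number of coded dimensions a graph needs is the least $r$ for which all its one-way cycles can be given positive signed area in $\mathbb R^{2r}$. This number is at most one for planar graphs and linear in $n$ in the worst case.

These are capacity results. The constructions use small margins, and we make no claim that gradient descent finds them. We leave open whether two coded dimensions suffice for every graph with no $K_6$ minor, and how many are needed for planar graphs when codes must be $0$ or $1$.
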